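# How Fast Can Learning Replace Communication? Nearly Tight Bounds for Stackelberg Games with Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader who cannot ask a strategic follower for his type can try to infer it from repeated play. Albert, Dawkins, Han and Xu showed that in $T$ rounds she comes within $O(\sqrt{\log K/(\delta^2T)})$ per round of the best static menu with communication, where $K$ is the number of types and $\delta$ is the inducibility gap. Their lower bound is $\Omega(1/T)$, and they left the correct rate open. We answer this question in their model, where a policy maps the follower's past actions deterministically to a mixed strategy.

For $\delta\le1/24$ and $K$ at least a fixed polynomial in $T/\delta$, we construct games in which every policy loses $\Omega(\min\{1,\sqrt{\log K/(\delta T)}\})$ per round. The factor $\sqrt{\log K/T}$ therefore cannot be improved in general. The dependence on $\delta$ can: we prove an upper bound of $O(\sqrt{\log(K/\delta)\log(2/\delta)/(\delta T)})$. For small $\delta$ and $T^{1/\delta}\le K\le e^{\delta^2T}$, we show that the worst-case loss is $\Theta(\sqrt{\log K\log(1/\delta)/(\delta T)})$. The hard games must grow with $T$, since each fixed game with $\delta>0$ has loss $O(1/T)$.

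## 1 Introduction

The standard way to deal with a privately informed agent is to ask him. The principal posts a menu of lotteries, the agent reports his type, and the corresponding lottery is carried out. A defender facing an attacker has no such channel, and she may be unable to commit to a lottery over strategies that are themselves random. She does have time. The follower's early actions can serve as a report, and a schedule of strategies can stand in for a lottery.

Albert, Dawkins, Han and Xu [1] made this comparison precise for Bayesian Stackelberg games with a fully strategic follower. Let $U^{\mathtt{RME}}$ be the leader's utility from the best static randomized menu, and let $U^{\mathtt{DSE}}$ be her total utility from the best $T$-round policy without communication. Suppose there are $K$ types and some menu makes every misreport cost at least $\delta$. Their Theorem 4 states that, for $T$ large enough,

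$$U^{\mathtt{RME}}-\frac{U^{\mathtt{DSE}}}{T}\le O\left(\sqrt{\frac{\log K}{\delta^2T}}\right).\tag{1}$$

They also give a game in which the left side equals $1/(2T)$, and their Appendix C poses the problem of closing the distance between the two rates. This is the question we study:

> *How many rounds does the leader need before learning is as good as communication?*

### 1.1 Contributions

Our first contribution is a lower bound (Theorem 1). For every constant $\delta\le1/24$, the bound (1) is tight in both $T$ and $K$ once $K$ exceeds a fixed power of $T$, up to the trivial cap of $1$. This raises the known lower bound from order $1/T$ to order $\sqrt{\log K/T}$. The bound covers all policies of [1], including those that use threats or give up on some of the types.

Our second contribution improves the dependence on $\delta$ in (1) from $1/\delta$ to $1/\sqrt\delta$, up to logarithms (Theorem 3). The horizon that suffices for accuracy $\varepsilon$ drops from $\tilde O(\delta^{-2}\varepsilon^{-2})$ to $\tilde O(\delta^{-1}\varepsilon^{-2})$. The proof rests on a rounding theorem for menus without money (Theorem 2). After a small perturbation, an incentive compatible menu can be sampled with incentive errors much smaller than the sampling error.

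Our third contribution is that the two bounds meet when $\delta$ is small, the types are very numerous and the horizon is long (Corollary 2). In this range the optimal coefficient of $\sqrt{\log K/T}$ has order $\sqrt{\log(1/\delta)/\delta}$. In particular, the logarithm is necessary.

| Range | Worst-case loss per round |
|---|---|
| all $K$, $T$ and $\delta>0$ | $O\big(\sqrt{\log(K/\delta)\log(2/\delta)/(\delta T)}\big)$ |
| $\delta\le1/24$ and $K\ge\mathrm{poly}(T/\delta)$ | $\Omega\big(\min\{1,\sqrt{\log K/(\delta T)}\}\big)$ |
| $\delta$ small and $T^{1/\delta}\le K\le e^{\delta^2T}$ | $\Theta\big(\sqrt{\log K\log(1/\delta)/(\delta T)}\big)$ |

### 1.2 Related Work

The closest work is [1], and we know of no later improvement to either of its bounds. We take the model from that paper, along with two ingredients of our upper bound. One is a short opening phase in which the follower spells out his type. The other is the mixing of an optimal menu with a strictly incentive compatible one. The benchmark is the optimal randomized menu studied by Gan, Han, Wu and Xu [11].

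#### 1.2.1 Commitment in Repeated Games

For a known follower, Collina, Arunachaleswaran and Kearns [8] approximate the optimal commitment at rate $1/T$ with a constant that depends on the number of actions, and at rate $T^{-1/4}$ without that dependence. Arunachaleswaran, Collina and Schneider [3] optimize against a prior over followers in the limit of a long horizon. Bollini et al. [6] study regret when the followers' payoffs are unknown to the leader. These results do not concern the finite-horizon distance to the best menu.

#### 1.2.2 Sparse Strategies and Rounded Menus

The proof of (1) samples each lottery using the lemma of Althöfer [2]; see also Lipton and Young [16]. Klein and Young [15] used random set systems to show that such sampling bounds are tight, and our Lemma 1 is a variant of their construction. Tightness of sampling does not by itself bound the leader's loss, because she need not approximate any particular lottery. She may also let a few types misreport.

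When there is money, incentives can be repaired after rounding by discounting prices [4, 9]. Our leader has no such instrument. Echenique and Pereyra [10] study sparse approximations of optimal assignments in school choice.

#### 1.2.3 Other Related Work

Summing incentive constraints along chains or flows of types is a standard method [7, 17]. The second-moment calculation in our lower bound is the one behind the leftover hash lemma [14]. The perturbation in our upper bound resembles a market scoring rule [13], with entropy replaced by an $\ell_r$ norm for $r$ near $1$, as in [12]. Its telescoping argument was suggested by the entropy method for harmonic functions of Markov chains [5].

## 2 Preliminaries and Problem Setup

Logarithms are natural unless a base is shown. All constants hidden in $O$, $\Omega$ and $\Theta$ notation are absolute.

### 2.1 Dynamic Bayesian Stackelberg Games

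The leader (she) has $m$ actions and the follower (he) has $n\ge2$ actions. The follower's type $\theta$ is drawn once from a prior $\mu$ on a finite set $\Theta$. The payoff matrices are $R\in[0,1]^{m\times n}$ for the leader and $C^\theta\in[0,1]^{m\times n}$ for type $\theta$. For a mixed strategy $x\in\Delta^m$ and a follower action $j$, write

$$U(x,j)=\sum_ix_iR_{i,j},\qquad V^\theta(x,j)=\sum_ix_iC^\theta_{i,j}.$$

A *policy* $\pi$ specifies $x^t=\pi(j_1,\dots,j_{t-1})\in\Delta^m$ for each round $t\le T$. The follower knows $\pi$ and chooses $j_1,\dots,j_T$ to maximize $\sum_tV^\theta(x^t,j_t)$, breaking ties in the leader's favor. The leader's largest expected total utility over all policies is $U^{\mathtt{DSE}}$.

### 2.2 Randomized Menus

Let $F_\theta(x)=\max_jV^\theta(x,j)$, and let $G_\theta(x)$ be the largest $U(x,j)$ over the maximizers $j$. A *menu* $z=(z^\theta)_{\theta\in\Theta}$ assigns to each type a finitely supported lottery over mixed strategies. We write $\langle z^\theta,F\rangle$ for the expectation of a function $F$ under $z^\theta$. The *slack* of a menu is

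$$\sigma_z(\theta,\theta')=\langle z^\theta-z^{\theta'},F_\theta\rangle .$$

The menu is *incentive compatible* (IC) if every slack is nonnegative. It is *$T$-uniform* if all its probabilities are multiples of $1/T$.

The value $U^{\mathtt{RME}}$ is the maximum of $\sum_\theta\mu(\theta)\langle z^\theta,G_\theta\rangle$ over IC menus. The *inducibility gap* is the maximum of $\min_{\theta\ne\theta'}\sigma_z(\theta,\theta')$. As in [1], these two maxima are taken over menus in which each lottery has at most one strategy for each follower action.

**Definition 1 (Worst-Case Loss).** For $K\ge2$, $T\ge1$ and $0<\delta\le1$, let $\mathrm{Gap}(K,T,\delta)$ be the supremum of $U^{\mathtt{RME}}-U^{\mathtt{DSE}}/T$ over games with at most $K$ types and inducibility gap at least $\delta$.

## 3 The Limits of Learning without Communication

We start with an informal example. It explains the rate and is not used in the proofs.

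**Example 1 (Assigning Tasks).** The leader assigns one of many tasks, and she is paid only when the follower names the assigned task. Mixing over tasks is therefore wasteful.

A *plain* follower bears cost $\epsilon$ for a routine task. A *picky* follower bears cost $1$ on an $\epsilon$-fraction of the routine tasks and cost $0$ on the rest. There is also a premium task, which pays the leader more. It costs a picky follower $\epsilon$, and plain followers refuse it. The menu that gives plain types a random routine task and picky types the premium task is IC.

Under a policy, a plain type instead receives a fixed list of $T$ tasks. A picky type who can choose among many such lists will find one that saves him about $\sqrt{\epsilon\log K/T}$ per round. The leader can match this saving by replacing premium tasks with tasks he finds free. Each replacement is worth only $\epsilon$ to him, so she must give up a fraction of about $\sqrt{\log K/(\epsilon T)}$ of the premium rounds.

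The actual construction has $L$ ranks of types, and each rank can imitate a neighboring one. The example corresponds to $L=2$.

**Theorem 1.** *There is an absolute constant $\beta$ with the following property. If $L\ge2$ is a power of two, $\delta\le1/(3L^3)$ and $K\ge(T/\delta)^{\beta L^2}$, then*

$$\mathrm{Gap}(K,T,\delta)\ge\Omega\left(\min\left\{\frac1{L^2},\ \sqrt{\frac{\log K\,\log L}{\delta T}}\right\}\right).$$

Taking $L=2$ gives the following.

**Corollary 1.** *If $\delta\le1/24$ and $K\ge(T/\delta)^{4\beta}$, then $\mathrm{Gap}(K,T,\delta)\ge\Omega\big(\min\{1,\sqrt{\log K/(\delta T)}\}\big)$.*

The proof is in Appendix A. The main obstacle is that a few types with profitable deviations cost the leader almost nothing. We therefore couple a random type of each rank with an imitator from the next rank whose law is almost uniform. The imitator's advantage then holds on average over the prior. The advantages at successive ranks form a harmonic series, which produces the factor $\log L$.

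The proof uses only two facts about the follower: he can repeat one action, and he can copy another type. The lower bound therefore survives if he may send a free message before the first round.

## 4 Rounding a Menu without Breaking Incentives

Sampling $T$ strategies from each lottery changes the slacks by about $\sqrt{\log K/T}$. To cover this error, the proof of (1) gives weight about $\sqrt{\log K/T}/\delta$ to a strictly IC menu. Our next theorem shows that a suitable perturbation absorbs most of the error.

**Theorem 2.** *Let $X$ be a finite set, let $|\Theta|=K\ge2$, and let $F_\theta,G_\theta:X\to[0,1]$ be arbitrary functions. Let $z$ be an IC menu of lotteries on $X$. Fix $0<\alpha\le1/2$ and an integer $N\ge4$, and put $\ell=\lceil\log_2(KN)\rceil$ and $H_N=\sum_{k=1}^N1/k$. If*

$$T\ge5\cdot10^4\,\ell NH_N/\alpha^2,$$

*then there is a $T$-uniform menu $\hat z$ such that, for all $\theta,\theta'$,*

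$$\sigma_{\hat z}(\theta,\theta')\ge\frac{\sigma_z(\theta,\theta')}4-\frac{5\alpha}N,\qquad\langle\hat z^\theta,G_\theta\rangle\ge\langle z^\theta,G_\theta\rangle-2\alpha .$$

Up to logarithms, the product of the leader's loss and the incentive error can thus be as small as $1/T$. Plain sampling gives only the point on this tradeoff where both are $1/\sqrt T$.

The proof, in Appendix B.1, bounds each type's utility function by a nonnegative combination of all the utility functions. If two types have very different combinations, the perturbation creates slack between them. If their combinations are similar, the sampling noise affects them similarly and nearly cancels.

**Theorem 3.** *For all $K\ge2$, $T\ge1$ and $0<\delta\le1$,*

$$\mathrm{Gap}(K,T,\delta)\le O\left(\sqrt{\frac{\log(K/\delta)\,\log(2/\delta)}{\delta T}}\right).$$

Up to a constant, this is never worse than (1). Throughout the range of Corollary 1, it determines the worst-case loss within a factor $O(\sqrt{\log(1/\delta)})$. With more types and a long horizon, that factor disappears.

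**Corollary 2.** *There is an absolute constant $\delta_0>0$ such that, whenever $\delta\le\delta_0$, $K\ge2$ and $T^{1/\delta}\le K\le e^{\delta^2T}$,*

$$\mathrm{Gap}(K,T,\delta)=\Theta\left(\sqrt{\frac{\log K\,\log(1/\delta)}{\delta T}}\right).$$

Elementary rounding shows why the games in Theorem 1 need many types and many actions.

**Proposition 1.** *Every game with $K\ge2$ types, $n$ follower actions and inducibility gap $\delta>0$ satisfies*

$$U^{\mathtt{RME}}-\frac{U^{\mathtt{DSE}}}T\le O\left(\frac{\min\{n,K\}+\log K}{\delta T}\right).$$

These three statements are proved in Appendix B.2.

Theorem 1 also depends on the definition of a policy in [1]. If the leader could commit to drawing each $x^t$ publicly from a lottery, the proof of Proposition 1 would need no rounding and would give $O(\log K/(\delta T))$. The square-root loss is the cost of replacing the menu's lotteries by schedules.

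## 5 Conclusion

When types are numerous, the rate $\sqrt{\log K/T}$ of [1] is the true worst-case rate at which learning catches up with communication. Its dependence on the inducibility gap can be improved almost quadratically and no further. In the range of Corollary 2, the loss is determined up to a constant.

Three questions remain. For $K$ polynomial in $T/\delta$, our bounds differ by a factor $\sqrt{\log(1/\delta)}$. For smaller $K$, we have not determined the transition to the $1/T$ rate. Finally, Theorem 2 uses a fixed point theorem, and we do not know whether its menu can be found in polynomial time.

## References

[1] M. Albert, Q. Dawkins, M. Han and H. Xu. Is learning effective in dynamic strategic interactions? Evidence from Stackelberg games. arXiv:2504.15568, 2025.

[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199, 1994.

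[3] E. R. Arunachaleswaran, N. Collina and J. Schneider. Learning to play against unknown opponents. arXiv:2412.18297.

[4] M. Babaioff, Y. A. Gonczarowski and N. Nisan. The menu-size complexity of revenue approximation. arXiv:1604.06580.

[5] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability* 43, 2015.

[6] M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni and A. Marchesi. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771, 2026.

[7] Y. Cai, N. R. Devanur and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. *STOC*, 2016.

[8] N. Collina, E. R. Arunachaleswaran and M. Kearns. Efficient Stackelberg strategies for finitely repeated games. arXiv:2207.04192.

[9] S. Dughmi, L. Han and N. Nisan. Sampling and representation complexity of revenue maximization. arXiv:1402.4535.

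[10] F. Echenique and J. S. Pereyra. Optimal incentive-compatible assignments with endogenous school priorities. arXiv:2610.28582, 2026.

[11] J. Gan, M. Han, J. Wu and H. Xu. Generalized principal-agency: Contracts, information, games and beyond. arXiv:2209.01146.

[12] A. J. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning* 43, 2001.

[13] R. Hanson. Combinatorial information market design. *Information Systems Frontiers* 5, 2003.

[14] R. Impagliazzo, L. A. Levin and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

[15] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* 44, 2015.

[16] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

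[17] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 1987.

## Appendix A. Omitted Details for Section 3

Symbols introduced in an appendix are local to that appendix.

### A.1 A Family of Sets

**Lemma 1.** *Let $0<p\le1/4$ and $0<\lambda\le1/8$. Let $M\ge1$ be an integer and let $N\ge2^{10}M/(\lambda^3p)$ be a power of two. There is an indexed family $(S_w)_{w\in W}$ of subsets of $\mathbb Z_N$, each of size $\lceil pN\rceil$, such that $|W|$ is a power of two, $\log|W|=O(\lambda^2pM+\log N)$, and the following hold.*

1. *For uniform $w$, every $u\in\mathbb Z_N$ has $\Pr[u\in S_w]\le(1+\lambda)p$.*
2. *For each $D\subseteq\mathbb Z_N$ with $|D|\le M$, there is a distribution $\rho_D$ on $W$ under which $\Pr[u\in S_w]\le(1+\lambda)p$ for every $u$, and $\Pr[u\in S_w]\le(1-3\lambda)p$ for every $u\in D$.*

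*Proof.* Let $\mathcal P$ be the law of a set that contains each point independently with probability $p_0=(1+\lambda/4)p$. Fix $D$, and obtain $\mathcal P_D$ by lowering this probability to $p_1=(1-4\lambda)p$ on $D$. The likelihood ratio $\Lambda=d\mathcal P_D/d\mathcal P$ satisfies

$$\mathbb E_{\mathcal P}\Lambda^2=\left(1+\frac{(p_0-p_1)^2}{p_0(1-p_0)}\right)^{|D|}\le\chi:=e^{40\lambda^2pM}.$$

Under $\mathcal P_D$, the size $|S|$ has mean at least $p_0(N-M)\ge(1+\lambda/8)pN$ and variance at most $2pN$. Chebyshev's inequality gives $\mathcal P_D(|S|<pN)\le128/(\lambda^2pN)\le\lambda/8$.

A *batch* consists of independent draws from $\mathcal P$, their number being the least power of two that is at least $128(N+1)\chi/(\lambda p)^2$. Give each drawn set $S$ the weight $\Lambda(S)\mathbf 1[|S|\ge pN]$. Let $Z$ be the batch average of the weight, and let $Z_u$ be the batch average of the weight times $\mathbf 1[u\in S]$. Then $\mathbb EZ\ge1-\lambda/8$ and $\mathbb EZ_u\le p_0$, with $\mathbb EZ_u\le p_1$ for $u\in D$.

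By Chebyshev's inequality and a union bound, with probability at least $1/2$ all $N+1$ averages lie within $\lambda p/8$ of their means. In that event $Z\ge1-\lambda/4$. Hence $Z_u/Z\le(1+\lambda)p$ for every $u$, and $Z_u/Z\le(1-3\lambda)p$ for $u\in D$. The normalized weights then give $\rho_D$.

There are at most $(N+1)^M$ choices of $D$. Draw independent batches, their number being the least power of two above $M\log_2(N+1)$. With positive probability, every $D$ has a successful batch. Fix such an outcome.

Trim each set of size at least $pN$ to size $\lceil pN\rceil$. Replace each smaller set, which has weight zero, by any set of size $\lceil pN\rceil$. Property 2 is preserved. Finally, include all $N$ cyclic shifts of every set. A uniform member of the resulting family contains each point with probability $\lceil pN\rceil/N\le(1+\lambda)p$. The bound on $|W|$ follows because $M$, $1/\lambda$ and $1/p$ are at most $N$. ∎

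### A.2 Proof of Theorem 1

**Step 1: Parameters.** Put

$$H=\sum_{A=2}^L\frac1A,\qquad\epsilon=2H\delta,\qquad p=L\epsilon,\qquad M=1+\lfloor2T/L\rfloor .$$

Since $\frac12\log_2L\le H\le L/2$, we have $\delta\le\epsilon\le1/(3L^2)$ and $p\le1/6$. Let $\gamma$, to be chosen in Step 6, satisfy

$$\delta/T\le\gamma\le1/(2HL^2).\tag{2}$$

Set $\gamma_A=\gamma/A$ and $\eta=\epsilon\gamma H/(2L)$. Note that $\gamma_A\le1/8$ for $A\ge2$. Let $N$ be the least power of two that is at least $2^{10}M/(\gamma_L^3p)$.

For $2\le A\le L$, let $(S^A_w)_{w\in W_A}$ be the family from Lemma 1 with $\lambda=\gamma_A$. Let $Q_A$ be the least power of two that is at least $L|W_A|/\eta^2$, and put $Q_1=1$.

Let $\mathcal H_A$ be an indexed family of $Q_A^2$ maps $[Q_A]\to W_A$ such that a uniform member takes independent uniform values at any two distinct points. For example, one may truncate the affine maps of the field with $Q_A$ elements to $\log_2|W_A|$ bits.

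Identify the field $\mathbb F$ with $LN$ elements, as a set, with $[L]\times\mathbb Z_N$, and call the first coordinate the *color*. Let $\Phi$ be the set of invertible affine maps of $\mathbb F$. A uniform member of $\Phi$ sends any two distinct points to a uniform pair of distinct points.

**Step 2: The game.** For $A\in[L]$, a *task of rank $A$* is a triple $(A,b,y)$ with $b\in[Q_A]^L$ and $y\in\mathbb F$. A *type of rank $A$* consists of:

- a set $I\subseteq[L]$ of $A$ colors;
- an *address* $a\in[Q_A]^L$ with $a_c=1$ for $c\notin I$;
- for every $B>A$, a map $\phi_B\in\Phi$ and maps $h_{B,c}\in\mathcal H_B$ for $c\in I$.

The *block* of this type is $\{(A,a,y):y\in\mathbb F\}$. A task $(B,b,y)$ with $B>A$ is *hard* for the type if $\phi_B(y)=(c,u)$ with $c\in I$ and $u\in S^B_{h_{B,c}(b_c)}$.

Rank $1$ has prior mass $\mu_1=1/2$, and rank $A\ge2$ has mass $\mu_A=1/(2AH)$. The prior is uniform within each rank.

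The follower's actions are the tasks. The leader's actions are the tasks together with one *gift* $i_\theta$ for each type $\theta$. Her payoff is

$$R_{i,j}=\begin{cases}r_A:=\frac12+\frac1{2A}&\text{if }i=j\text{ is a task of rank }A,\\0&\text{otherwise.}\end{cases}$$

A type $\theta$ of rank $A$ has payoff $C^\theta_{i,j}=1-A\kappa_\theta(i,j)$, where his *cost* is

$$\kappa_\theta(i,j)=\begin{cases}\mathbf 1[i\text{ is hard for }\theta]/A&\text{if }i\text{ is a task of rank greater than }A,\\3A\epsilon&\text{if }i=j\text{ is a task of rank at most }A\text{ outside the block of }\theta,\\\epsilon-\delta/A&\text{if }i=i_\theta,\\\epsilon&\text{otherwise.}\end{cases}$$

All costs and payoffs lie in $[0,1]$, because $3L^2\epsilon\le1$ and $\delta\le\epsilon$.

**Step 3: The benchmark and the number of types.** The menu that gives each type his own gift has slack $\delta$ between any two distinct types. So the inducibility gap is at least $\delta$.

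Now give each type a uniformly random task from his block, played as a pure strategy. Naming that task is a best response and costs him $\epsilon$. If a type of rank $A$ reports a type of rank at most $A$, every response costs him at least $\epsilon$. If he reports a type of higher rank, exactly $A\lceil pN\rceil$ of the $LN$ possible tasks are hard for him, so his expected cost is at least $p/L=\epsilon$. The menu is therefore IC, and

$$U^{\mathtt{RME}}\ge\sum_{A=1}^L\mu_Ar_A.\tag{3}$$

Rank $A$ has at most $2^LQ_A^A(LN)^{2L}\prod_{B>A}Q_B^{2A}$ types. By (2), both $\log N$ and $\log(1/\eta)$ are $O(\log(T/\delta))$. Since $pM\le1+2\epsilon T$, Lemma 1 gives $\log Q_B=O(\gamma^2\epsilon T/B^2+\log(T/\delta))$. Using $A\sum_{B\ge A}B^{-2}\le2$, we obtain an absolute constant $\beta$ with

$$\log|\Theta|\le\frac\beta2\left(\gamma^2\epsilon T+L^2\log(T/\delta)\right).\tag{4}$$

**Step 4: A random imitator.** Fix any policy and a best response for each type. If the path of type $\theta$ is $(x^t,j_t)_{t\le T}$, define

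$$\nu_\theta(i,j)=\frac1T\sum_tx^t_i\,\mathbf 1[j_t=j],\qquad\bar\kappa(\theta)=\langle\nu_\theta,\kappa_\theta\rangle .$$

Any type can reproduce this path by playing $j_1,\dots,j_T$. Hence

$$\bar\kappa(\theta')\le\langle\nu_\theta,\kappa_{\theta'}\rangle\qquad\text{for all }\theta,\theta'.\tag{5}$$

Let $k_A$ be the average of $\bar\kappa$ over rank $A$. A type of rank $L$ can name a task from his block in every round, so $k_L\le\epsilon$.

Let $\theta$ have rank $A\ge2$, color set $I$ and address $a$. Let $D$ be the set of $y\in\mathbb F$ such that $\theta$ names $(A,a,y)$ in some round. Then $|D|\le T$. We draw a type $\theta'$ of rank $A-1$ as follows.

1. Delete a uniform color from $I$ to obtain $I'$. Keep $\phi_B$ and $h_{B,c}$ for $B>A$ and $c\in I'$.
2. Draw the new address and the map $\phi_A$ uniformly and independently.
3. For $c\in I'$, put $D_c=\{u:(c,u)\in\phi_A(D)\}$. If $|D_c|\le M$, let $\rho_c$ be the distribution $\rho_{D_c}$ on $W_A$ from Lemma 1. Otherwise let $\rho_c$ be uniform.
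4. Independently for each $c\in I'$, draw $w_c\sim\rho_c$, and then draw $h_{A,c}\in\mathcal H_A$ uniformly subject to $h_{A,c}(a_c)=w_c$.

**Lemma 2.** *The following hold for each such $\theta$ and each follower action $j$.*

*(a) If $i$ is a task of rank greater than $A$, then $\mathbb E\kappa_{\theta'}(i,j)=\kappa_\theta(i,j)$.*

*(b) If $i$ is a task of rank $A$, then $\mathbb E\kappa_{\theta'}(i,j)\le(1+\gamma_A)\epsilon$.*

*(c) If $i=(A,a,y)$ with $y\in D$, then $\mathbb E\kappa_{\theta'}(i,j)\le(1-\gamma_A)\epsilon$.*

*Moreover, if $\theta$ is uniform on rank $A$, then the law of $\theta'$ is within total variation distance $\eta$ of the uniform law on rank $A-1$.*

*Proof.* For (a), a task that is hard for $\theta$ stays hard with probability $(A-1)/A$, and it then costs $1/(A-1)$. A task that is not hard for $\theta$ is not hard for $\theta'$.

For (b), let $i=(A,b,y)$, fix $I'$, and write $\phi_A(y)=(c,u)$. The event $c\in I'$ has probability $(A-1)/L$. Condition on any $\phi_A$ for which it occurs. The index $h_{A,c}(b_c)$ has law $\rho_c$ if $b_c=a_c$, and it is uniform otherwise, by pairwise independence. In both cases Lemma 1 shows that the task is hard with probability at most $(1+\gamma_A)p$. The expected cost is thus at most

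$$\frac1{A-1}\cdot\frac{A-1}L\cdot(1+\gamma_A)p=(1+\gamma_A)\epsilon .$$

For (c), condition on $\phi_A(y)=(c,u)$ with $c\in I'$. Each other point of $D$ receives color $c$ with probability at most $1/L$. By Markov's inequality, $|D_c|\le M$ with probability at least $1/2$. In that event the task is hard with probability at most $(1-3\gamma_A)p$, since $u\in D_c$. So the factor $1+\gamma_A$ in (b) can be replaced by $\frac12(1-3\gamma_A)+\frac12(1+\gamma_A)=1-\gamma_A$.

For the last claim, note that the components of $\theta'$ other than $h=(h_{A,c})_{c\in I'}$ are jointly uniform. Condition on all components of $\theta$ and $\theta'$ except $a$ and $h$. The coordinates $a_c$ for $c\in I$ remain independent and uniform. Write $\rho_{a,c}$ to show the dependence of $\rho_c$ on $a$. The density of $h$ with respect to the uniform law is

$$\psi(h)=\mathbb E_a\prod_{c\in I'}|W_A|\,\rho_{a,c}\big(h_{A,c}(a_c)\big).$$

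Expand $\psi^2$ using two independent addresses $a$ and $\tilde a$, and average over uniform $h$. The factor for color $c$ has mean $1$ if $a_c\ne\tilde a_c$, and mean at most $|W_A|$ otherwise. Therefore

$$\mathbb E\psi^2\le(1+|W_A|/Q_A)^L\le e^{\eta^2}.$$

By Cauchy–Schwarz, the total variation distance is at most $\frac12\sqrt{e^{\eta^2}-1}\le\eta$. ∎

**Step 5: Adding the incentive constraints.** We claim that, for $\theta$ of rank $A\ge2$ and every $(i,j)$ in the support of $\nu_\theta$,

$$8\mu_A(R_{i,j}-r_A)+\frac{\mathbb E\kappa_{\theta'}(i,j)-\kappa_\theta(i,j)}\epsilon\le-\gamma_A.\tag{6}$$

Here $8\mu_A=4/(AH)$. There are four cases.

- *$i=j$ lies in the block of $\theta$.* The first term is zero. Since $\theta$ names $j$ on his path, Lemma 2(c) bounds the second term by $-\gamma_A$.
- *$i$ is a task of rank greater than $A$.* The second term is zero by Lemma 2(a). Since $r_A-r_{A+1}\ge1/(2L^2)$, the first term is at most $-2/(AHL^2)\le-\gamma_A$.
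- *$i=j$ has rank at most $A$ and lies outside the block.* The first term is at most $2/(AH)\le2$. We have $\kappa_\theta(i,j)=3A\epsilon$, while $\mathbb E\kappa_{\theta'}(i,j)\le3(A-1)\epsilon$ by Lemma 2(b) and the definition of the costs. The left side is at most $-1$.
- *$i$ is a gift, or $i\ne j$ is a task of rank at most $A$.* Then $R_{i,j}=0$, so the first term is at most $-2/(AH)$. The second is at most $\max\{\gamma_A,\delta/(A\epsilon)\}=1/(2AH)$. Their sum is at most $-\gamma_A$.

For $\theta$ of rank $1$ and every $(i,j)$, we also have

$$8\mu_1(R_{i,j}-r_1)+\frac{\epsilon-\kappa_\theta(i,j)}\epsilon\le0.\tag{7}$$

Indeed, both terms are nonpositive if $i$ is a task of rank $1$. Otherwise $R_{i,j}\le3/4$, so the first term is at most $-1$ and the second is at most $1$.

Let $u_A$ be the leader's utility per round, averaged over rank $A$. Integrate (6) and (7) against $\nu_\theta$ and average over $\theta$. By (5) and the last claim of Lemma 2, we have $\mathbb E\langle\nu_\theta,\kappa_{\theta'}\rangle\ge k_{A-1}-\eta$. Hence

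$$8\mu_A(u_A-r_A)+\frac{k_{A-1}-k_A-\eta}\epsilon\le-\gamma_A\quad(A\ge2),\qquad8\mu_1(u_1-r_1)+\frac{\epsilon-k_1}\epsilon\le0 .$$

Sum these inequalities. The costs telescope, and $k_L\le\epsilon$, so

$$8\sum_{A=1}^L\mu_A(u_A-r_A)\le-\gamma H+\frac{L\eta}\epsilon=-\frac{\gamma H}2 .$$

The policy was arbitrary. Together with (3), this gives

$$U^{\mathtt{RME}}-\frac{U^{\mathtt{DSE}}}T\ge\frac{\gamma H}{16}.\tag{8}$$

**Step 6: Choosing $\gamma$.** Let

$$\gamma=\min\left\{\frac1{2HL^2},\ \sqrt{\frac{\log K}{\beta\epsilon T}}\right\}.$$

The first entry is at least $L^{-3}\ge\delta$. The second is at least $T^{-1/2}$, by the hypothesis on $K$. Thus (2) holds, and (4) gives $|\Theta|\le K$. Finally,

$$\gamma H=\min\left\{\frac1{2L^2},\ \sqrt{\frac{H\log K}{2\beta\delta T}}\right\}.$$

The theorem follows from (8) and $H\ge\frac12\log_2L$. ∎

## Appendix B. Omitted Details for Section 4

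### B.1 Proof of Theorem 2

Let $r=\ell/(\ell-1)$ be the exponent conjugate to $\ell$. Since $2^\ell\ge KN$,

$$K^{1/\ell}\le2,\qquad(2/N)^{1/r}\le4/N,\qquad K2^{-\ell}\le1/N.\tag{9}$$

With $H_0=0$, define the weights

$$\omega_0=\frac2N,\qquad\omega_k=\frac1N\left(2-\frac{H_{k-1}}{H_N}\right)\quad(1\le k\le N+1).$$

They lie in $[1/N,2/N]$, with $\omega_1=2/N$ and $\omega_{N+1}=1/N$. Also, $\omega_k-\omega_{k+1}=1/(kNH_N)$ for $1\le k\le N$. A subscript $\theta$ on a matrix denotes its row.

**Step 1: Choosing the perturbation.** Let $P\in[0,N]^{\Theta\times\Theta}$ and let $q$ be an IC menu. Define

$$\bar z=(1-\alpha)z+\alpha q,\qquad f_\theta=F_\theta-\langle\bar z^\theta,F_\theta\rangle .$$

We view $f$ as a $\Theta\times X$ matrix with entries in $[-1,1]$. The menu $\bar z$ is IC, so

$$\langle\bar z^{\theta'},f_\theta\rangle=-\sigma_{\bar z}(\theta,\theta')\le0,\quad\text{with equality when }\theta'=\theta.\tag{10}$$

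For a row vector $p\in\mathbb R_+^\Theta$ and a lottery $v$ on $X$, put

$$\Psi(p)=\left(\sum_{k=1}^N\omega_k\|pP^{k-1}\|_r^r\right)^{1/r},\qquad\mathcal L_\theta(p,v)=\langle v,f_\theta-pf\rangle+\Psi(p).$$

The function $\mathcal L_\theta$ is convex in $p$ and affine in $v$. By (10),

$$\max_v\mathcal L_\theta(p,v)\ge\mathcal L_\theta(p,\bar z^\theta)\ge\Psi(p)\ge\|p\|_\infty/N,$$

whereas $\max_v\mathcal L_\theta(0,v)\le1$. The minimum over $p$ is therefore attained, and only inside $[0,N]^\Theta$. Since $v$ ranges over a compact convex set, the minimax theorem shows that $\mathcal L_\theta$ has a nonempty compact convex set of saddle points.

Let $\mathcal Q$ be the set of lotteries $v$ with $\langle v,pf\rangle\le\Psi(p)$ for all $p\ge0$. Since $\Psi$ is homogeneous, $\inf_p\mathcal L_\theta(p,v)$ equals $\langle v,f_\theta\rangle$ on $\mathcal Q$ and $-\infty$ elsewhere. So the lottery in a saddle point of $\mathcal L_\theta$ is a favorite element of $\mathcal Q$ for type $\theta$. The set $\mathcal Q$ does not depend on $\theta$, and hence these lotteries form an IC menu.

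Map $(P,q)$ to the set of all $(P',q')$ such that $(P'_\theta,q'^\theta)$ is a saddle point of $\mathcal L_\theta$ for each $\theta$. This correspondence takes a nonempty compact convex set into itself and has nonempty convex values. Its graph is closed, because $\mathcal L_\theta$ is jointly continuous in $(P,q,p,v)$. Kakutani's theorem gives a fixed point $(P,q)$, which we use from now on.

Write $t_\theta=\max_x(f-Pf)_\theta(x)$. Then $t_\theta\ge\langle\bar z^\theta,(f-Pf)_\theta\rangle\ge0$ by (10). At the fixed point, $q^\theta\in\mathcal Q$ and

$$\langle q^\theta,f_\theta\rangle=t_\theta+\Psi(P_\theta)=\min_{p\ge0}\left\{\max_x(f_\theta-pf)(x)+\Psi(p)\right\}.\tag{11}$$

**Step 2: Bounding the powers of $P$.** Fix $\theta$, and put $a_k=\|(P^k)_\theta\|_r^r$ and $h_k=\|(P^k)_\theta\|_1$. Taking $p=0$ in (11) gives

$$\sum_{k=1}^N\omega_ka_k=\Psi(P_\theta)^r\le1,$$

so $\sum_{k=1}^Na_k\le N$. Taking $p$ to be the unit vector $e_\theta$ gives $0\le t_\theta\le\Psi(e_\theta)-\Psi(P_\theta)$. The $r$-th powers telescope:

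$$0\le\Psi(e_\theta)^r-\Psi(P_\theta)^r=\sum_{k=1}^N\omega_k(a_{k-1}-a_k)=\frac1N\left(2-a_N-\frac1{H_N}\sum_{k=1}^N\frac{a_k}k\right).$$

Thus $a_N\le2$ and $\sum_{k=1}^Na_k/k\le2H_N$. Since $u\mapsto u^{1/r}$ is subadditive, we also get $t_\theta\le(2/N)^{1/r}$.

Hölder's inequality and (9) give $h_k\le K^{1/\ell}a_k^{1/r}\le2\max\{1,a_k\}$, and $h_0=1$. Consequently, for every $\theta$,

$$t_\theta\le\frac4N,\qquad h_N\le4,\qquad\sum_{k=0}^{N-1}h_k\le4N,\qquad\sum_{k=0}^{N-1}\frac{h_k}{k+1}\le6H_N.\tag{12}$$

**Step 3: Decomposing the utilities.** Scalars are added to matrices entrywise. Define

$$s=Pf-f+\frac4N,\qquad S_k=\sum_{i=0}^{k-1}P^is .$$

By (12), $s\ge0$. Telescoping gives

$$(S_k)_\theta=(P^kf)_\theta-f_\theta+\frac4N\sum_{i=0}^{k-1}h_i.\tag{13}$$

Hence $0\le S_k\le S_N\le4+1+16=21$ for $k\le N$. For $0\le k<N$, define

$$g_k=\sum_{i=k}^{\min\{2k,N-1\}}\frac{P^{i-k}s}{\lfloor i/2\rfloor+1}+\frac{22-f-S_{N-k}}N,$$

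and put $g_N=0$. We need three properties of these matrices.

First, the entries of $22-f-S_{N-k}$ lie in $[0,23]$, and $\lfloor i/2\rfloor+1\ge(k+1)/2$ for $i\ge k$. So

$$0\le g_k\le\frac{42}{k+1}+\frac{23}N\le\frac{65}{k+1}\qquad(0\le k<N).\tag{14}$$

Second, write $\equiv$ for equality up to adding a constant to each row. This relation is preserved under left multiplication by $P$. Each $i<N$ appears in $g_k$ for exactly $\lfloor i/2\rfloor+1$ values of $k$, namely those with $i/2\le k\le i$. Also, $f+S_{N-k}\equiv P^{N-k}f$ by (13). Therefore

$$\sum_{k=0}^NP^kg_k\equiv S_N-P^Nf\equiv-f.\tag{15}$$

Third, fix $\theta,\theta'$ and abbreviate $\sigma=\sigma_{\bar z}(\theta,\theta')$. By (10) and (13), every partial sum of the sequence

$$\langle\bar z^{\theta'},(P^is)_\theta\rangle-\frac{4h_i}N,\qquad i=0,1,\dots,N-1,$$

is at most $\sigma$. Summation by parts against the decreasing weights $1/(i+1)$, followed by (12), gives

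$$\sum_{i=0}^{N-1}\frac{\langle\bar z^{\theta'},(P^is)_\theta\rangle}{i+1}\le\sigma+\frac{24H_N}N.$$

Whenever $i$ appears in $g_k$, we have $1/(k+1)\le2/(i+1)$. It follows that

$$\sum_{k=0}^{N-1}\frac{\langle\bar z^{\theta'},(P^kg_k)_\theta\rangle}{k+1}\le2\left(\sigma+\frac{24H_N}N\right)+\frac{23}N\cdot6H_N=2\sigma+\frac{186H_N}N.\tag{16}$$

**Step 4: The slack created by $q$.** Fix $\theta'$ for Steps 4 to 6. By duality of the weighted $\ell_r$ and $\ell_\ell$ norms, for $p\ge0$,

$$\Psi(p)=\max\left\{\sum_{k=1}^N\omega_k\,pP^{k-1}y_k\ :\ y_k\in\mathbb R_+^\Theta,\ \sum_{k=1}^N\omega_k\|y_k\|_\ell^\ell\le1\right\}.$$

Recall that $q^{\theta'}\in\mathcal Q$. Apply the minimax theorem with $p$ ranging over the simplex. It yields a single feasible $(y_k)$, depending only on $\theta'$, such that

$$\langle q^{\theta'},pf\rangle\le\sum_{k=1}^N\omega_k\,pP^{k-1}y_k\qquad\text{for all }p\ge0.$$

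Put $y_0=0$. Take $p=P_\theta$, use $f_\theta\le(Pf)_\theta+t_\theta$, and subtract from (11). For every $\theta$ we obtain

$$\Psi(P_\theta)-\sum_{k=0}^N\omega_k(P^ky_k)_\theta\le\sigma_q(\theta,\theta')\le\frac{\sigma_{\bar z}(\theta,\theta')}\alpha.\tag{17}$$

**Step 5: Sampling.** Order $X$ by the value of $F_{\theta'}$. Cut the lottery $\bar z^{\theta'}$ into $T$ consecutive pieces of mass $1/T$, splitting atoms where needed, and draw one point independently from each piece. Let $\hat z^{\theta'}$ be the empirical distribution, and let $\xi=\hat z^{\theta'}-\bar z^{\theta'}$. Then $\mathbb E\xi=0$. The oscillations of $F_{\theta'}$ over the pieces sum to at most $1$, so in every outcome

$$|\langle\xi,F_{\theta'}\rangle|\le1/T.\tag{18}$$

For a function $g\ge0$ and a number $\lambda\ge0$, independence and the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ give

$$\mathbb Ee^{-\lambda\langle\xi,g\rangle}\le\exp\left(\frac{\lambda^2\langle\bar z^{\theta'},g^2\rangle}{2T}\right).$$

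For $0\le k\le N$ and $\zeta\in\Theta$, define

$$Z_{k,\zeta}=-\frac{4\langle\xi,(g_k)_\zeta\rangle}{\alpha\omega_k},\qquad v_{k,\zeta}=\frac{16\langle\bar z^{\theta'},(g_k)_\zeta^2\rangle}{\alpha^2\omega_k^2T}.$$

Then $\mathbb Ee^{\lambda(Z_{k,\zeta}-\ell v_{k,\zeta})}\le1$ for $0\le\lambda\le2\ell$. Let $b=\max\{y_{k,\zeta},1/2\}$. Since $(b+u)_+^\ell\le b^\ell e^{\ell u/b}$ for all real $u$,

$$\mathbb E\,(y_{k,\zeta}+Z_{k,\zeta}-\ell v_{k,\zeta})_+^\ell\le b^\ell\le y_{k,\zeta}^\ell+2^{-\ell}.$$

By (9) and $\sum_{k=0}^N\omega_k\le3$, the random variable

$$Y=\sum_{k=0}^N\omega_k\sum_{\zeta\in\Theta}(y_{k,\zeta}+Z_{k,\zeta}-\ell v_{k,\zeta})_+^\ell$$

has mean at most $1+3/N$. Markov's inequality gives $\Pr[Y\le1+4/N]\ge1/(N+4)$. Chebyshev's inequality gives

$$\Pr\big[|\langle\xi,G_{\theta'}\rangle|>\alpha\big]\le\frac1{4\alpha^2T}<\frac1{N+4}.$$

We may therefore fix an outcome with

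$$Y\le1+4/N,\qquad|\langle\xi,G_{\theta'}\rangle|\le\alpha.\tag{19}$$

**Step 6: Bounding the gain from a misreport.** Fix $\theta$ and again write $\sigma=\sigma_{\bar z}(\theta,\theta')$. Hölder's inequality, (9) and (19) give

$$\sum_{k=0}^N\omega_k\big(P^k(y_k+Z_k-\ell v_k)\big)_\theta\le Y^{1/\ell}\big(\omega_0+\Psi(P_\theta)^r\big)^{1/r}\le\left(1+\frac4N\right)\left(\Psi(P_\theta)+\frac4N\right).$$

The right side is at most $\Psi(P_\theta)+12/N$, because $\Psi(P_\theta)\le1$ and $N\ge4$.

On the left side, the $y$-terms are controlled by (17). Since $\xi$ has total mass zero, (15) shows that the $Z$-terms sum to $(4/\alpha)\langle\xi,F_\theta\rangle$. For the $v$-terms, (14) and (16) give

$$\sum_{k=0}^N\omega_k(P^kv_k)_\theta\le\frac{16\cdot65\,N}{\alpha^2T}\left(2\sigma+\frac{186H_N}N\right).$$

Combining these facts,

$$\langle\xi,F_\theta\rangle\le\frac\sigma4+\frac{3\alpha}N+\frac{260\,\ell N}{\alpha T}\left(2\sigma+\frac{186H_N}N\right).$$

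The hypothesis on $T$ gives $260\,\ell N/(\alpha T)\le\alpha/(186H_N)$. Hence

$$\langle\xi,F_\theta\rangle\le\frac\sigma2+\frac{4\alpha}N.\tag{20}$$

Carry out Steps 4 to 6 for every $\theta'$ to obtain the menu $\hat z$. Apply (18) to the lottery of $\theta$ and (20) to the lottery of $\theta'$. Since $1/T\le\alpha/N$ and $\sigma\ge(1-\alpha)\sigma_z(\theta,\theta')$,

$$\sigma_{\hat z}(\theta,\theta')\ge\sigma-\frac1T-\frac\sigma2-\frac{4\alpha}N\ge\frac{\sigma_z(\theta,\theta')}4-\frac{5\alpha}N.$$

Finally, (19) gives $\langle\hat z^\theta,G_\theta\rangle\ge\langle\bar z^\theta,G_\theta\rangle-\alpha\ge\langle z^\theta,G_\theta\rangle-2\alpha$. ∎

### B.2 From Menus to Policies

Fix a game with $K\ge2$ types and inducibility gap at least $\delta$. (With a single type, repeating a strategy that maximizes $G_\theta$ attains $U^{\mathtt{RME}}$.) Let $z^*$ be an optimal IC menu, and let $z^\delta$ have slack at least $\delta$ between distinct types. Let $X$ be the union of their supports. Put $\bar t=\lceil\log_2K\rceil$ and $T'=T-\bar t$. The next lemma is the elicitation step of [1].

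**Lemma 3.** *Suppose $T'\ge1$ and $\hat z$ is a $T'$-uniform menu with $T'\sigma_{\hat z}(\theta,\theta')>\bar t$ for all $\theta\ne\theta'$. Then*

$$\frac{U^{\mathtt{DSE}}}T\ge\sum_\theta\mu(\theta)\langle\hat z^\theta,G_\theta\rangle-\frac{\bar t}T .$$

*Proof.* Play any fixed strategy for $\bar t$ rounds, and decode the follower's actions through a surjection $[n]^{\bar t}\to\Theta$. If the decoded type is $\theta'$, play the $T'$ strategies that make up $\hat z^{\theta'}$ in a fixed order, whatever the follower does next.

In the second phase the follower best responds round by round. A misreport gains him at most $\bar t$ in the first phase and loses him more than $\bar t$ in the second. So every best response decodes to his true type. ∎

*Proof of Theorem 3.* Let $N=\lceil40/\delta\rceil$, define $\ell$ and $H_N$ as in Theorem 2, and put

$$\alpha=\sqrt{10^5\,\ell NH_N/T}.$$

It suffices to bound the loss by $4\alpha$. This is trivial if $\alpha>1/2$. Otherwise $\bar t\le\ell\le\alpha T$, so $T'\ge T/2$.

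Apply Theorem 2 with horizon $T'$ to the menu $z=(1-\alpha)z^*+\alpha z^\delta$. The resulting menu is worth at least $U^{\mathtt{RME}}-3\alpha$ to the leader. Between distinct types, its slack is at least $\alpha\delta/4-5\alpha/N\ge\alpha\delta/8$. Moreover,

$$\frac{T'\alpha\delta}8\ge\frac{10^5\,\ell N\delta H_N}{16\alpha}>\bar t .$$

Lemma 3 bounds the loss by $3\alpha+\bar t/T\le4\alpha$. ∎

*Proof of Corollary 2.* Throughout, $\delta$ is below a sufficiently small absolute constant. From $2\le K\le e^{\delta^2T}$ we get $T\ge1/\delta$, and hence $K\ge T\ge1/\delta$. Thus $\log(K/\delta)\le2\log K$, and Theorem 3 gives the upper bound.

For the lower bound, let $L$ be the largest power of two that is at most $\delta^{-1/5}$. Then $L\ge2$, $3L^3\delta\le1$, and

$$\beta L^2\log(T/\delta)\le2\beta\delta^{-2/5}\log T\le\log K .$$

So Theorem 1 applies. Its minimum is attained by the second entry, because

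$$\sqrt{\frac{\log K\log L}{\delta T}}\le\sqrt{\delta\log(1/\delta)}\le\delta^{2/5}\le\frac1{L^2}.$$

Since $\log L=\Theta(\log(1/\delta))$, the corollary follows. ∎

*Proof of Proposition 1.* Let $d=\min\{2n,K+2\}$ and $\alpha=2(2d+\bar t+1)/(\delta T)$. We may assume $\alpha\le1$, and then $T'\ge T/2$.

Each lottery of $z=(1-\alpha)z^*+\alpha z^\delta$ has at most $2n$ atoms. By Carathéodory's theorem, we can reduce $z^\theta$ to at most $d$ atoms while preserving the expectations of $G_\theta$ and of all $K$ functions $F_{\theta'}$.

Round each probability up or down to a multiple of $1/T'$, keeping the total equal to $1$. Each of these expectations changes by at most $d/T'$. Between distinct types, the new slack is at least $\alpha\delta-2d/T'>\bar t/T'$. Lemma 3 bounds the loss by $\alpha+d/T'+\bar t/T=O(\alpha)$. ∎
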